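# Exact risk of sparse least trimmed squares and the cost of robustness in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust versions of the lasso use a loss that ignores part of the sample. Such losses are not convex, and their cost when predictors outnumber observations has been known only up to unspecified constants. This paper determines the asymptotic risk of global minimizers of $L_1$ penalized losses without any convexity assumption. The predictors are normal and may be correlated, $k\ll p$ coefficients are nonzero, and the sample size is of order $k\log(p/k)$. The risk is given by a one-dimensional problem involving the Wasserstein distance. Sparse least trimmed squares (LTS) with 25% trimming has exactly the risk of a lasso fitted to 27.6% of the sample. We also obtain the risk of the reweighted estimator and the smallest risk attainable by any loss. Finally, breakdown point and efficiency, which are compatible in fixed dimension, are shown to conflict. Even on clean data, a loss with breakdown point 25% needs 3.6 times as many observations as the lasso, and one with breakdown point 50% needs 14 times as many. Sparse LTS attains these bounds.

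## 1. Introduction

Many data sets have far more predictors than observations, and few of them are free of outliers. Consider the regression model
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $\beta\in\mathbb R^p$ has $k$ nonzero entries. Write $y$ for the response vector and $X$ for the design matrix. The standard estimator is the lasso [Tibshirani (1996)]. For independent normal predictors and $k\ll p$, it needs about $2k\log(p/k)$ observations [Donoho and Tanner (2009)].

One bad observation can ruin the lasso. Alfons, Croux and Gelper (2013) therefore penalized the LTS criterion of Rousseeuw (1984). Their *sparse LTS* estimator minimizes
$$\sum_{i=1}^h\bigl(r^2(b)\bigr)_{i:n}+h\lambda\|b\|_1, \tag{1.2}$$
where $r(b)=y-Xb$ and the sum runs over the $h$ smallest squared residuals. The case $h=n$ is the lasso. Penalized S- and MM-estimators followed [Smucler and Yohai (2017), Cohen Freue et al. (2019)]. With an $L_1$ penalty, all these methods minimize
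$$L_n(y-Xb)+\lambda\|b\|_1 \tag{1.3}$$
for a loss $L_n$ that is *symmetric*, that is, invariant under permutations of the residuals.

Alfons, Croux and Gelper proved that (1.2) has breakdown point $(n-h+1)/n$ in every dimension. They left its asymptotics open and named efficiency as its weakness. Their results also contain two puzzles. In their largest simulation, sparse LTS predicts worse on clean data than on contaminated data. In their application, 13 of the 14 trimmed observations are declared outliers. In fixed dimension, low efficiency can be cured by a better loss [Yohai and Zamar (1988)]. It is natural to ask whether this remains true when $p\gg n$.

We answer these questions for sample sizes of order $k\log(p/k)$. The main theorem gives the smallest $L_1$ norm with which any prescribed collection of residuals can be produced. It does not mention the loss, so it applies to all estimators (1.3) at once. From it we derive (i) a formula for their risk, (ii) the risks of raw and reweighted sparse LTS, which account for both puzzles, (iii) the best risk attainable by any loss, and (iv) the exact number of observations that robustness costs.

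Earlier high-dimensional theory for trimmed estimators gives error bounds rather than exact limits [Yang, Lozano and Aravkin (2018), Zuo (2025)]. Loh (2017) treats stationary points of nonconvex M-estimators near $\beta$. Exact risks are known for convex problems with $p$ proportional to $n$ [Bayati and Montanari (2012), Donoho and Montanari (2016), Thrampoulidis, Abbasi and Hassibi (2018)], but convex losses do not withstand leverage points. Vilucchio et al. (2025) extend such formulas to nonconvex problems under a stability condition; see also Liu, Adhikari and Pandit (2026). No such condition is needed here.

The closest work in method concerns interpolation. Zhou et al. (2022) use Gordon's inequality to bound the risk for general losses, and show that their bound is tight for convex ones. Lemma 1 below is a version of their argument. Koehler et al. (2021), Wang, Donhauser and Yang (2022) and Zhou et al. (2023) construct interpolating fits of small norm, the last also for certain nonconvex losses. Lemma 2 is of that type, and is a form of the quotient property [Wojtaszczyk (2010)] with the sharp constant. What we add is that the two bounds meet for every residual distribution simultaneously.

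Section 2 states the general result. Sections 3 and 4 treat raw and reweighted sparse LTS. The optimal loss is found in Section 5, and Section 6 relates efficiency to the breakdown point. Section 7 concludes. All proofs are in the Appendix.

## 2. Asymptotic risk

All limits are for $n\to\infty$. Let $\|u\|_\Sigma^2=u'\Sigma u$ and $\|r\|_n^2=n^{-1}\sum_i r_i^2$, and put
$$\theta=\sqrt{\frac{2\log(p/k)}{n}},\qquad \tau(b)=\|b-\beta\|_\Sigma,\qquad \Delta(b)=\theta\,(\|b\|_1-\|\beta\|_1).$$
Thus $\tau(b)^2$ is the excess prediction risk of $b$, and $\Delta(b)$ is its excess norm. The largest saving in norm that an error $t$ can buy is
$$\omega_n(t)=\max\{-\Delta(b):\tau(b)\le t\}.$$
We make three assumptions throughout.

- **(A1)** The $x_i$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$ for a fixed $K$. The errors are i.i.d., independent of $X$, with a fixed distribution $F$ that has a finite second moment.
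- **(A2)** $k\to\infty$, $p/k\to\infty$, and $k\theta^2$ has a positive finite limit.
- **(A3)** $\omega_n(t)\to\omega(t)$ for every $t\ge0$.

By (A2), $k\ll n\ll p$. The functions $\omega_n$ are concave, vanish at zero and are uniformly Lipschitz, so (A3) always holds along a subsequence.

Let $F_t$ be the law of $\varepsilon+tZ$, where $\varepsilon\sim F$ and $Z$ is an independent standard normal variable. The prediction errors of $b$ on new data have law $F_{\tau(b)}$. Let $\mu_r$ be the empirical distribution of a vector $r\in\mathbb R^n$. Let $W$ be the quadratic Wasserstein distance, which on the line is the $L_2$ distance between quantile functions.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $M<\infty$. With probability tending to one, both of the following statements hold.*

*(a) Every $b\in\mathbb R^p$, with $\tau=\tau(b)$, satisfies*
$$\Delta(b)\ge(1-\delta)\,W(\mu_{r(b)},F_\tau)-\omega(\tau)-\delta(1+\tau).$$

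*(b) For every $r\in\mathbb R^n$ and $t\in[0,M]$, there is a $b$ whose residual vector is a permutation of $r$, and*
$$\Delta(b)\le(1+\delta)\,W(\mu_r,F_t)-\omega(t)+\delta,\qquad |\tau(b)-t|\le\delta\{1+W(\mu_r,F_t)\}.$$

A fit can therefore do two things. It can shrink the signal, which saves $\omega(t)$ in norm and causes an error $t$. It can then use irrelevant predictors to move the residual distribution away from $F_t$. This adds almost nothing to the error, and its cost in norm is the Wasserstein distance travelled. Part (a) says that nothing cheaper is possible.

**Theorem 2.** *Let $L\ge0$ be a $W$-continuous function on the distributions with finite second moment, and let $\kappa>0$. Let $\hat\beta$ minimize $L(\mu_{r(b)})+\kappa\theta\|b\|_1$, and define*
$$V(t)=\inf_\mu\bigl\{L(\mu)+\kappa W(\mu,F_t)\bigr\}-\kappa\,\omega(t). \tag{2.1}$$
*Suppose that $\tau(\hat\beta)$ is bounded in probability, which is the case whenever $\liminf_{t\to\infty}V(t)/t>0$. Then the distance from $\tau(\hat\beta)$ to the set of minimizers of $V$ tends to zero in probability.*

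The loss need not be convex, smooth or additive, and $F$ may contain vertical outliers. For an M-estimator, $L(\mu)=\int\chi\,d\mu$. Writing $\kappa W=\inf_{\nu>0}\{W^2/(2\nu)+\kappa^2\nu/2\}$ turns the infimum in (2.1) into
$$\inf_{\nu>0}\Bigl\{E\min_{r}\Bigl[\chi(r)+\frac{(r-\varepsilon-tZ)^2}{2\nu}\Bigr]+\frac{\kappa^2\nu}{2}\Bigr\}.$$
Expressions of this form are familiar for convex $\chi$. Here the expression describes the global minimizer for nonconvex $\chi$ as well.

The formulas are simplest when the nonzero coefficients are well above the noise level. Let
$$k_\Sigma=\min\{z'\Sigma^{-1}z:\ \|z\|_\infty\le1,\ z_j=\operatorname{sign}\beta_j\text{ whenever }\beta_j\ne0\},$$
which equals $k$ for uncorrelated predictors. We call the signal *strong* if $\sqrt k\min_{\beta_j\ne0}|\beta_j|\to\infty$ and
$$\rho_n=\frac{2k_\Sigma\log(p/k)}{n}\to\rho. \tag{2.2}$$
For a strong signal, $\omega(t)=\sqrt\rho\,t$ by Lemma 3.

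## 3. Raw sparse LTS estimator

In this section and the next, $F=N(0,\sigma^2)$ with $\sigma>0$, and $h/n\to\alpha\in(0,1]$. Put $\sigma_t=(\sigma^2+t^2)^{1/2}$ and
$$q_\alpha=\Phi^{-1}\Bigl(\frac{1+\alpha}2\Bigr),\qquad e(\alpha)=\int_{-q_\alpha}^{q_\alpha}u^2\,d\Phi(u).$$
The number $e(\alpha)$ is the classical efficiency of LTS. Let
$$\Gamma_\kappa(a)=\min_{s\ge0}\{s^2+\kappa(a-s)_+\},\qquad a\ge0,$$
which equals $a^2$ for $a\le\kappa/2$ and $\kappa a-\kappa^2/4$ otherwise.

**Theorem 3.** *Let $\hat\beta_\lambda$ be any minimizer of (1.2), and write $e=e(\alpha)$. The following limits hold in probability.*

*(a) Let $h\lambda/n=\kappa\theta$ with $\kappa>0$ fixed, and suppose that $\lim_{t\to\infty}\omega(t)/t<\sqrt e$. Then $\tau(\hat\beta_\lambda)$ converges to the unique minimizer of*
$$V(t)=\Gamma_\kappa(\sqrt e\,\sigma_t)-\kappa\,\omega(t). \tag{3.1}$$
*The error of the lasso on $\lfloor en\rfloor$ observations, with penalty parameter $\alpha\lambda/e$, has the same limit.*

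*(b) For a strong signal with $\rho<e$, and with $\lambda$ as in (a),*
$$\tau(\hat\beta_\lambda)^2\to\rho\,\max\Bigl\{\frac{\sigma^2}{e-\rho},\frac{\kappa^2}{4e^2}\Bigr\}. \tag{3.2}$$
*Moreover, $\inf_{\lambda>0}\tau(\hat\beta_\lambda)^2\to\sigma^2\rho/(e-\rho)$.*

*(c) For a strong signal with $\rho\ge e$, we have $\inf_{\lambda>0}\tau(\hat\beta_\lambda)\to\infty$.*

For $\alpha=1$ this gives the lasso risk $\sigma^2\rho/(1-\rho)$, in agreement with Donoho, Maleki and Montanari (2011). For the recommended $\alpha=0.75$ we have $e=0.276$. A subset containing three quarters of the data is thus worth little more than one quarter, because it is chosen to suit the fit. For $0.276\le\rho<1$ the lasso has bounded risk and sparse LTS does not. The infimum over $\lambda$ is taken after seeing the data, so no tuning rule can prevent this.

The theorem also shows that outliers can help. Suppose that a fraction $\eta<1-\alpha$ of the responses, chosen independently of the data, is shifted so far that all of them are trimmed. The estimator is then sparse LTS on the remaining observations, and its effective sample size is
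$$(1-\eta)\,e\Bigl(\frac{\alpha}{1-\eta}\Bigr)\,n.$$
This increases with $\eta$, since $e(\alpha)/\alpha$ increases with $\alpha$. Ten percent of gross outliers raise it from $0.276n$ to $0.368n$.

The third simulation design of Alfons, Croux and Gelper has $k_\Sigma=3.25$ and $\rho_n=0.49$, between the two thresholds. The formula gives the lasso a root mean squared prediction error of 1.41, and they report 1.43. For raw sparse LTS they report 3.00 on clean data and 2.59 with vertical outliers. Such comparisons are only indicative, because $k$ is small. Their second design has $\rho_n=0.38$, and there the loss of accuracy is milder than the limit suggests (0.81 against 0.62).

## 4. Effect of the reweighting step

The reweighting step of Alfons, Croux and Gelper centers the raw residuals at their mean over the optimal subset. It estimates the error variance by $\hat\sigma^2$, which is $\alpha/e$ times the mean of the $h$ smallest squared centered residuals. Observations whose centered residual exceeds $q_0\hat\sigma$ in absolute value are flagged, where $q_0=\Phi^{-1}(0.9875)$. The lasso with the same $\lambda$ is then fitted to the others.

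Consider a strong signal with $\rho<e$. Let $t^2$ be the limit in (3.2), and define
$$\kappa^*=\frac{2e\sigma}{\sqrt{e-\rho}},\qquad c=\min\Bigl\{1,\frac{\kappa}{\kappa^*}\Bigr\},\qquad q_1=\max\{q_\alpha,cq_0\},\qquad \alpha_1=2\Phi(q_1)-1.$$

**Theorem 4.** *In the setting of (3.2), let $\alpha<0.975$ and $\kappa_1=\kappa\alpha_1/\alpha$. Then, in probability, $\hat\sigma\to c\sigma_t$ and the fraction of flagged observations tends to $1-\alpha_1$. The error of the reweighted estimator converges to the unique minimizer over $a$ of*
$$\Gamma_{\kappa_1}\bigl(R(a)\bigr)-\kappa_1\sqrt\rho\,a,\qquad R(a)^2=\frac{e(\alpha_1)(\sigma^2+at)^2+\alpha_1\sigma^2(a-t)^2}{\sigma_t^2}. \tag{4.1}$$

All $\kappa\le\kappa^*$ give the raw estimator the same limiting risk, but they lead to very different diagnostics. Take $\alpha=0.75$. At $\kappa=\kappa^*$ the nominal 2.5% of the sample is flagged, and as $\rho\to0$ reweighting raises the efficiency relative to the lasso from 28% to 67%.

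For $\kappa\le0.51\kappa^*$, however, $\alpha_1=\alpha$. Almost every trimmed observation is then flagged although the data are clean. The minimizer of (4.1) is $a=t$, so reweighting gains nothing. A count such as 13 out of 14 is therefore not by itself evidence of outliers.

Reweighting also leaves the singularity at $\rho=e$ in place. If $\alpha_1=\alpha$, the error is $t$. Otherwise $\kappa>\kappa^*q_\alpha/q_0$, and the first-order condition for (4.1) gives $2(\sigma+a)\ge\kappa\sqrt\rho$. In both cases the limiting error diverges as $\rho\uparrow e$.

## 5. Choice of the loss function

We return to a general $F$. Call a vector $b$ *minimal* if no vector whose residuals are a permutation of $r(b)$ has a smaller $L_1$ norm. Every estimator (1.3) with $\lambda>0$ is minimal, even if $L_n$ and $\lambda$ are chosen from the data. For $\rho<1$ define
$$\tau_*(\rho)=\min\bigl\{t\ge0:\ W(F_t,F_u)\ge\sqrt\rho\,(u-t)\ \text{ for all }u>t\bigr\}. \tag{5.1}$$
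The distance $W$ is at least the difference of the standard deviations. Hence $\tau_*^2\le\operatorname{Var}(\varepsilon)\rho/(1-\rho)$, with equality for normal errors.

**Theorem 5.** *Consider a strong signal with $\rho<1$.*

*(a) If $\hat\beta$ is minimal and $\|r(\hat\beta)\|_n$ is bounded in probability, then $\tau(\hat\beta)\ge\tau_*(\rho)-o_P(1)$.*

*(b) Let $\rho<\bar\rho<1$ and $\bar t=\tau_*(\bar\rho)$. If $\hat\beta$ minimizes $W(\mu_{r(b)},F_{\bar t})+\theta\|b\|_1$, then $\tau(\hat\beta)\to\bar t$ in probability.*

The function $\tau_*$ is nondecreasing, so the bound is sharp for all but countably many $\rho$. The loss in (b) compares the sorted residuals with the quantiles of a smoothed error distribution.

Formula (5.1) is a global form of the information inequality. Let $f_t$ be the density of $F_t$ and $I(F_t)$ its Fisher information. The quantiles of $F_t$ move with velocity $-tf_t'/f_t$, which gives $W(F_t,F_u)\le I(F_t)^{1/2}(u^2-t^2)/2$. Letting $u\downarrow t$ shows that $\tau_*^2I(F_{\tau_*})\ge\rho$ whenever $\tau_*>0$. Local bounds of this kind are known for convex losses [Bean et al. (2013), Advani and Ganguli (2016)]. A global minimizer must also beat distant competitors, and (5.1) accounts for them.

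## 6. Breakdown point and efficiency

We say that a symmetric loss $L_n:\mathbb R^n\to[0,\infty)$ *resists $m$ outliers* if it is bounded on the vectors with at most $m$ nonzero entries. For a loss that is nondecreasing in the absolute residuals, this is necessary for a breakdown point above $m/n$.

The reason is the construction of Alfons, Croux and Gelper. Move $m$ observations to $x=(D,0,\dots,0)'$ and $y=BD$. The objective at $(B,0,\dots,0)'$ does not depend on $D$, while every $b$ with $b_1\le B-1$ has $m$ residuals of size at least $D$. If the loss does not resist $m$ outliers, a large $D$ forces $\hat\beta_1>B-1$, and $B$ is arbitrary.

**Theorem 6.** *Let the errors be $N(0,\sigma^2)$ with $\sigma>0$, let the signal be strong, and let $m/n\to\eta\in(0,1/2]$. Write $e_1=e(1-\eta)$ and $e_2=e(1-2\eta)$. In (c) and (d), assume $\eta<1/2$.*

*(a) Let $\rho>e_1$. Take any nonrandom losses that resist $m$ outliers and any nonrandom $\lambda_n>0$. There are constants $A_n\ge1$ such that, on clean data with signal $A_n\beta$, the error of the estimator (1.3) tends to infinity in probability.*

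*(b) Let $L_n$ resist $m$ outliers and be positively homogeneous of a fixed degree $\gamma\ge1$. Let $\lambda>0$ be chosen from the clean data in any way. If $\rho>e_1$, then $\tau(\hat\beta)\to\infty$ in probability. If $\rho<e_1$, then*
$$\tau(\hat\beta)^2\ge\frac{\sigma^2\rho}{\gamma^2e_1-\rho}-o_P(1). \tag{6.1}$$

*(c) Let $\rho>e_2$. There are constants $A_n\ge1$ and a modification of $m$ responses such that, with signal $A_n\beta$, the smallest error among all minimal vectors tends to infinity in probability.*

*(d) Let $\rho<e_2$, $h=n-m$ and $h\lambda/n=\kappa\theta$. Uniformly over all replacements of $m$ observations, leverage points included, sparse LTS satisfies*
$$\tau(\hat\beta_\lambda)\le\frac{\sigma^2/\kappa+\kappa/4}{\sqrt{e_2}-\sqrt\rho}+o_P(1).$$

Multiplying $\beta$ by $A_n$ does not change $\rho$. Part (a) and Theorem 3 thus give the exact sample size at which a robust loss can handle all strong signals in clean data. Parts (c) and (d) do the same when the outliers are present. Sparse LTS attains both thresholds, and Table 1 lists their values.

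**Table 1.** *Required sample size as a multiple of $2k_\Sigma\log(p/k)$, the requirement of the lasso on clean data*

| Fraction $\eta$ | 0.05 | 0.10 | 0.25 | 0.40 | 0.50 |
|---|---|---|---|---|---|
| Clean data, $1/e(1-\eta)$ | 1.39 | 1.78 | 3.62 | 7.77 | 14.0 |
| Worst contamination, $1/e(1-2\eta)$ | 1.78 | 2.86 | 14.0 | 236 | $\infty$ |

Part (b) shows that the conflict persists for small $\rho$. Penalized S- and $\tau$-estimators minimize a squared robust scale, so $\gamma=2$. With breakdown point 50%, their efficiency relative to the optimally tuned lasso is at most $4e(1/2)\approx28.5\%$. In fixed dimension, a $\tau$-estimator with this breakdown point can be 95% efficient. For $\gamma=1$, the case in which the estimator is scale equivariant for fixed $\lambda$, the bound (6.1) is exactly the optimal risk of sparse LTS.

## 7. Conclusions and discussion

When $k\ll p$ and $n$ is of order $k\log(p/k)$, the risk of an $L_1$ penalized estimator follows from a Wasserstein calculation, whether or not the loss is convex. The calculation shows that sparse LTS is much less efficient than the lasso. It also shows that no other loss with the same resistance to outliers works with fewer observations. The trimming proportion should therefore be no larger than necessary.

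The results have several limitations. They assume normal predictors and no intercept. They concern global minimizers, which concentration steps need not find. The error terms decrease only with $\log(p/k)$, so convergence may be slow. The lower bounds apply to symmetric losses with the $L_1$ penalty. They do not apply to concave penalties, and Theorem 6(a) and (b) do not apply to procedures that choose between a robust and a nonrobust loss from the data. These are the directions in which an improvement should be sought.

## Appendix: Proofs

Statements about the data are meant to hold with probability tending to one. When such a statement holds for every fixed $\delta>0$, we may let $\delta\to0$ slowly and write $o(1)$. By (A2), $\theta\to0$, $\theta^{-2}\asymp k$ and $k=o(n)$. For $H\subset\{1,\dots,n\}$, the vector $r1_H$ is $r$ with the entries outside $H$ set to zero.

We use the inequality of Gordon (1985) in the following form; see Thrampoulidis, Oymak and Hassibi (2015). Let $G$, $g$ and $\tilde g$ have independent standard normal entries. Let $\mathcal A$ and $\mathcal B$ be compact, and let $a\mapsto w_a$ and $\psi$ be continuous. Then, for every real $x$,
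$$P\Bigl\{\min_{a\in\mathcal A}\max_{v\in\mathcal B}\,[v'Gw_a+\psi(a,v)]<x\Bigr\}\le2P\Bigl\{\min_{a\in\mathcal A}\max_{v\in\mathcal B}\,\bigl[\|w_a\|_2\,g'v+\|v\|_2\,\tilde g'w_a+\psi(a,v)\bigr]\le x\Bigr\}.$$
No convexity is required. We call the min–max on the right the auxiliary value. Below, $\xi$ denotes a $N(0,\Sigma)$ vector.

**Lemma 1.** *Let $J$ be a nonrandom set of $o(n)$ coordinates, and put $\pi(u)=\theta\|u_{J^c}\|_1$. Let $f(r,u,a)$ be a continuous random function on $\mathbb R^n\times\mathbb R^p\times\mathbb R$, independent of $X$ and 1-Lipschitz in $r$ for $\|\cdot\|_n$. Suppose that, for an independent $g\sim N(0,I_n)$, with probability tending to one $f(\|u\|_\Sigma\,g,u,a)\le0$ for all $u,a$. Then, for every $\delta>0$, with probability tending to one,*
$$f(Xu,u,a)\le\pi(u)+\delta(1+\|u\|_\Sigma)\qquad\text{for all }u,a.$$

*Proof.* Condition on $f$. Let $\mathcal A_M$ consist of the triples $(r,u,a)$ of norm at most $M$ with $f(r,u,a)\ge\pi(u)+\delta(1+\|u\|_\Sigma)$. If the conclusion fails, then $\min_{\mathcal A_M}\max_{\|v\|_2=1}v'(Xu-r)=0$ for all large $M$. The auxiliary value of this problem, divided by $\sqrt n$, is
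$$\min_{\mathcal A_M}\Bigl\{\bigl\|\,\|u\|_\Sigma\,g-r\bigr\|_n+\xi'u/\sqrt n\Bigr\}.$$
On the event in the hypothesis, the first term is at least $f(r,u,a)$. The second is at least $-\pi(u)-\zeta\|u\|_2$, where
$$n\zeta^2=\sum_{j\in J}\xi_j^2+\sum_{j\notin J}(|\xi_j|-\theta\sqrt n)_+^2 .$$
Since $E(|Z|-x)_+^2\le\exp(-x^2/2)$ for $x\ge0$, we have $E\zeta^2\le(|J|+k)/n\to0$. When $\sqrt K\zeta\le\delta$, the displayed minimum is therefore at least $\delta$, for every $M$. Apply Gordon's inequality at the level $\delta\sqrt n/2$ and let $M\to\infty$. ∎

**Lemma 2.** *Fix $\delta\in(0,1)$. With probability tending to one, every $d\in\mathbb R^n$ can be written as $d=Xw$ with $\theta\|w\|_1\le(1+\delta)\|d\|_n$ and $\|w\|_\Sigma\le\delta\|d\|_n$.*

*Proof.* Let $\mathcal K=\{w:\theta\|w\|_1\le1+\delta,\ \|w\|_\Sigma\le\delta/4\}$. The set $X\mathcal K$ is convex and compact, so it suffices to show that $\min_{\|v\|_2=1}\max_{w\in\mathcal K}v'Xw\ge\sqrt n$. The auxiliary value is at least $\max_{w\in\mathcal K}\xi'w-\delta\|g\|_2/4$, with $g\sim N(0,I_n)$.

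Let $U$ be the number of $j$ with $\xi_j>(1-\delta/4)\theta\sqrt n$. Then $EU/k\to\infty$, because $p/k\to\infty$. Expand the indicator of this event in orthonormal Hermite polynomials, with coefficients $c_l$. The entrywise powers of $\Sigma$ have operator norm at most $K$, by Schur's inequality. Hence
$$\operatorname{Var}U=\sum_{l\ge1}c_l^2\sum_{i,j}\Sigma_{ij}^l\le Kp\sum_{l\ge1}c_l^2\le K\,EU,$$
and $U\ge Dk$ for any fixed integer $D$.

Spread the mass $(1+\delta)/\theta$ evenly over $Dk$ of these coordinates. The resulting $w$ has $\|w\|_\Sigma\le2\sqrt K/(\theta\sqrt{Dk})$, so it lies in $\mathcal K$ for large $D$. It satisfies $\xi'w\ge(1+\delta/2)\sqrt n$. The auxiliary value thus exceeds $\sqrt n$, and Gordon's inequality completes the proof. ∎

**Lemma 3.** *Let $\delta_n=(k/n)^{1/4}$. There is a nonrandom set $J$ of size $o(n)$ such that, for all $u$,*
$$\Delta(\beta-u)\ge(1-\delta_n)\pi(u)-\omega_n(\|u\|_\Sigma)-\delta_n\|u\|_\Sigma. \tag{A.1}$$
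*For a strong signal there is also a vector $u^*$, supported in $J$ and with $\|u^*\|_\Sigma=1$, such that*
$$\Delta(\beta-u)\ge(1-\delta_n)\pi(u)-\sqrt{\rho_n}\,u'\Sigma u^* \tag{A.2}$$
*for all $u$, and $\Delta(\beta-tu^*)\to-\sqrt\rho\,t$ for every $t\ge0$. In particular, $\omega(t)=\sqrt\rho\,t$.*

*Proof.* For $\|z\|_\infty\le1$, put $a(z)=\theta(\|\beta\|_1-z'\beta)\ge0$ and $s(z)=\theta(z'\Sigma^{-1}z)^{1/2}$. The minimax theorem gives
$$\omega_n(t)=\min_{\|z\|_\infty\le1}\{a(z)+t\,s(z)\}.$$
The vector $z=\operatorname{sign}\beta$ has $a(z)=0$ and $s(z)\le C$ for a constant $C$. The minimum may therefore be restricted to $s(z)\le C$.

For $l=1,\dots,\lceil C/\delta_n\rceil$, let $z^l$ minimize $a(z)$ subject to $\|z\|_\infty\le1$ and $s(z)\le l\delta_n$. For each $t$, one of these vectors satisfies $a(z^l)+t\,s(z^l)\le\omega_n(t)+\delta_nt$. Let $z^0$ be the minimizer that defines $k_\Sigma$. All these vectors have $\|z^l\|_2^2=O(k)$.

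Let $J$ consist of the support of $\beta$ and the coordinates at which some $|z_j^l|$ exceeds $\delta_n$. Then $|J|=O(k/\delta_n^3)=o(n)$. For $z=z^l$ and every $b$ we have $\|b\|_1\ge z'b+(1-\delta_n)\|b_{J^c}\|_1$, so
$$\Delta(\beta-u)\ge(1-\delta_n)\pi(u)-a(z)-\theta z'u.$$
Since $\theta z'u\le s(z)\|u\|_\Sigma$, this proves (A.1). Taking $z=z^0$ and $u^*=\Sigma^{-1}z^0/\sqrt{k_\Sigma}$ proves (A.2).

Let $T$ be the support of $\beta$. The optimality conditions for $z^0$ say that $u_j^*=0$ if $|z_j^0|<1$, and that $z_j^0u_j^*=-|u_j^*|$ for $j\notin T$. Thus $u^*$ is supported in $J$, and $(\operatorname{sign}\beta)'u^*-\|u^*_{T^c}\|_1=\sqrt{k_\Sigma}$. For every $u$,
$$\|\beta\|_1-\|\beta-u\|_1\ge(\operatorname{sign}\beta)'u-\|u_{T^c}\|_1-\frac{2\|u\|_2^2}{\min_T|\beta_j|}.$$
As $\theta/\min_T|\beta_j|\to0$, we get $\Delta(\beta-tu^*)\le-\sqrt\rho\,t+o(1)$. The reverse inequality follows from (A.2). ∎

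From now on $J$ is the set of Lemma 3.

**Proof of Theorem 1.** It suffices to prove both parts with a constant multiple of $\delta$ in place of $\delta$.

For (a), take $f(r,u)=W(\mu_{\varepsilon+r},F_{\|u\|_\Sigma})-\delta(1+\|u\|_\Sigma)$ in Lemma 1. The empirical law of the pairs $(\varepsilon_i,g_i)$ converges to $F\otimes N(0,1)$ in quadratic Wasserstein distance, and the map $(x,z)\mapsto x+tz$ is $(1+t)$-Lipschitz. So the hypothesis of the lemma holds. For $b=\beta-u$ and $\tau=\tau(b)$, it gives
$$W(\mu_{r(b)},F_\tau)\le\pi(u)+2\delta(1+\tau). \tag{A.3}$$
Together with (A.1), this is (a) with $\omega_n$ in place of $\omega$.

It remains to check that $\omega_n(t)\le\omega(t)+\delta(1+t)$ for all $t$ and large $n$. On bounded intervals the convergence is uniform. For $t\ge t_1$, concavity gives $\omega_n(t)\le t\,\omega_n(t_1)/t_1$ and $\omega(t)\ge t\lim_{x\to\infty}\omega(x)/x$. A large $t_1$ settles the claim.

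For (b), it is enough to treat a finite grid of values of $t$, since $F_t$ and $\omega(t)$ are Lipschitz in $t$. For each $t$ there is a nonrandom $b_t$ with $\tau(b_t)=t$ and $\Delta(b_t)\le-\omega_n(t)+2\theta t$. Indeed, if $t\le\|\beta\|_\Sigma$, take a maximizer in the definition of $\omega_n(t)$. Otherwise take $(x,0,\dots,0)'$ with a suitable $x\in[0,2t]$.

The residuals of $b_t$ are i.i.d. with law $F_t$, so $W(\mu_{r(b_t)},F_t)=o(1)$. Given $r$, let $\tilde r$ be its rearrangement in the order of $r(b_t)$, and put $d=r(b_t)-\tilde r$. Then $\|d\|_n\le W(\mu_r,F_t)+o(1)$. With $w$ from Lemma 2, the vector $b=b_t+w$ has residual vector $\tilde r$ and satisfies both bounds. ∎

**Proof of Theorem 2.** Let $Q(b)=L(\mu_{r(b)})+\kappa\Delta(b)$. Given $\mu$ and $t$, choose vectors $r\in\mathbb R^n$ with $W(\mu_r,\mu)\to0$ and apply Theorem 1(b). Optimizing over $\mu$ shows that $Q(\hat\beta)\le V(t)+o(1)$ for every fixed $t$.

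Since $L\ge0$ and $\omega(t)\le Ct$, Theorem 1(a) gives
$$Q(b)\ge(1-\delta)V(\tau(b))-C'\delta\{1+\tau(b)\}$$
for all $b$. If $V$ grows linearly, a small $\delta$ shows that $\tau(\hat\beta)$ is bounded in probability. Whenever it is so bounded, we obtain $V(\tau(\hat\beta))\le V(t)+o_P(1)$ for every $t$. As $V$ is continuous, its minimum is attained and the conclusion follows. ∎

**Proof of Theorem 3.** Let $ns(b)^2$ be the sum of the $h$ smallest squared residuals. Up to a constant factor and shift, the objective is $s(b)^2+\kappa\Delta(b)$.

On any event of probability $h/n$, a variable with law $F_\tau$ has $L_2$ norm at least $\sqrt{e(h/n)}\,\sigma_\tau$. Hence
$$W(\mu_{r(b)},F_\tau)\ge\sqrt{e(h/n)}\,\sigma_\tau-s(b). \tag{A.4}$$
Theorem 1(a) now gives, for all $b$,
$$\Delta(b)\ge\bigl(\sqrt e\,\sigma_\tau-s(b)\bigr)_+-\omega(\tau)-o(1)(1+\tau). \tag{A.5}$$

Conversely, let $t\le M$ and $0\le s\le\sqrt e\,\sigma_t$. Take the vector of scores $\sigma_t\Phi^{-1}(i/(n+1))$. Multiply its $h$ central entries by the largest factor in $[0,1]$ that makes their $\|\cdot\|_n$ norm at most $s$. Theorem 1(b) yields a vector $b$ with
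$$s(b)\le s,\qquad \Delta(b)\le\sqrt e\,\sigma_t-s-\omega(t)+o(1), \tag{A.6}$$
uniformly in $s$ and $t$.

(a) The function (3.1) is strictly convex and grows linearly. By (A.6), the minimum of the objective is at most $\min V+o(1)$. By (A.5), the objective at $b$ is at least $V(\tau)-o(1)(1+\tau)$. Therefore $\tau(\hat\beta_\lambda)$ converges to the minimizer $t$ of $V$, and the minimum of the objective converges to $V(t)$. Strict convexity in the definition of $\Gamma_\kappa$ further gives
$$s(\hat\beta_\lambda)\to\min\{\sqrt e\,\sigma_t,\kappa/2\}. \tag{A.7}$$
For the lasso on $\lfloor en\rfloor$ observations, $\theta$, $\omega$ and $\kappa$ are divided by $\sqrt e$. Since $\Gamma_\kappa(\sqrt e\,a)=e\,\Gamma_{\kappa/\sqrt e}(a)$, its function (3.1) is $V/e$, which has the same minimizer.

(b) and (c) The equation $V'(t)=0$ reads $\min\{2et,\kappa\sqrt e\,t/\sigma_t\}=\kappa\sqrt\rho$, which gives (3.2).

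For the statements on all $\lambda$, put $\phi(t)=\sqrt e\,\sigma_t-\sqrt\rho\,t$. This function is strictly decreasing on $[0,t_0)$, where $t_0^2=\sigma^2\rho/(e-\rho)$ if $\rho<e$ and $t_0=\infty$ otherwise. Fix $t_1<t_2<t_0$. Let $b$ be any vector with $\tau=\tau(b)\le t_1$, and put $s=\min\{s(b),\sqrt e\,\sigma_\tau\}$.

By (A.5), $\Delta(b)\ge\phi(t_1)-s-o(1)$. By (A.6), some $\tilde b$ has $s(\tilde b)\le s(b)$ and $\Delta(\tilde b)\le\phi(t_2)-s+o(1)<\Delta(b)$. So $b$ minimizes (1.2) for no $\lambda>0$. This proves (c) and the lower bound in (b). The upper bound is (3.2) with small $\kappa$. ∎

**Proof of Theorem 4.** The proof has two parts.

First, we identify the flagged observations. Write the raw estimator as $\beta-u$, with residual vector $r$ and optimal subset $H$. Put $s_0=\sqrt e\,\sigma_t$. By (3.2), $c=\min\{1,\kappa/(2s_0)\}$. Hence (A.7) and the convergence of the objective give
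$$\|r1_H\|_n\to cs_0,\qquad \Delta(\beta-u)\to(1-c)s_0-\sqrt\rho\,t.$$
By (A.3) and (A.4), $\pi(u)\ge(1-c)s_0-o(1)$. Also $u'\Sigma u^*\le\|u\|_\Sigma\to t$. In view of (A.2), both inequalities are asymptotically equalities. Thus $\pi(u)\to(1-c)s_0$ and $\|u-tu^*\|_\Sigma\to0$.

Let $g^*=Xu^*$ and $Y=\varepsilon+tg^*$. Apply Lemma 1 with $f(x,w)=\|x\|_n-2\|w\|_\Sigma$ at $w=u-tu^*$. Since $\pi(w)=\pi(u)$, we obtain $\|r-Y\|_n\le(1-c)s_0+o(1)$. The $Y_i$ are i.i.d. $N(0,\sigma_t^2)$, so
$$s_0-o(1)\le\|Y1_H\|_n\le\|r1_H\|_n+\|(Y-r)1_H\|_n\le s_0+o(1).$$
Each of the three inequalities is thus an equality up to $o(1)$. From the first, $H$ differs from $\{i:|Y_i|\le q_\alpha\sigma_t\}$ in $o(n)$ indices. From the second and third,
$$\|(r-cY)1_H\|_n\to0,\qquad \|(r-Y)1_{H^c}\|_n\to0.$$
It follows that the residual center tends to zero and that $\hat\sigma\to c\sigma_t$. Moreover, the unflagged set $H_1$ differs from $H_0=\{i:|Y_i|\le q_1\sigma_t\}$ in $o(n)$ indices. In particular, $|H_1|/n\to\alpha_1$.

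Second, we analyze the refit. Its objective is $\|r(b)1_{H_1}\|_n^2+(\kappa_1+o(1))\Delta(b)$. Write $\beta-b=au^*+w$ with $w'\Sigma u^*=0$, and let $v=\|w\|_\Sigma$. Then $r(b)=\varepsilon+ag^*+Xw$ and $\tau(b)^2=a^2+v^2$.

Put $B(a,v)^2=R(a)^2+\alpha_1v^2$. Regressing $\varepsilon_1+ag_1^*$ on $Y_1$ shows that, for an independent standard normal vector $g$,
$$B(a,v)^2=E\bigl[(\varepsilon_1+ag_1^*+vg_1)^2;\ |Y_1|\le q_1\sigma_t\bigr].$$
Let $\mathcal H$ be the family of sets that differ from $H_0$ in at most $d_n$ indices. Here $d_n=o(n)$ is nonrandom and chosen so that $H_1\in\mathcal H$. By the law of large numbers and uniform integrability,
$$\|(\varepsilon+ag^*+vg)1_{\tilde H}\|_n=B(a,v)+o(1)(1+|a|+v),$$
uniformly over $a$, $v$ and $\tilde H\in\mathcal H$.

Let $\bar g$ be an independent copy of $g^*$, and set $\tilde X=X+(\bar g-g^*)(\Sigma u^*)'$. This matrix has the law of $X$, is independent of $(\varepsilon,g^*)$, and satisfies $\tilde Xw=Xw$ whenever $w'\Sigma u^*=0$. Apply Lemma 1 to $\tilde X$ and
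$$f(x,w,a)=B(a,\|w\|_\Sigma)-\min_{\tilde H\in\mathcal H}\|(\varepsilon+ag^*+x)1_{\tilde H}\|_n-\delta(1+|a|+\|w\|_\Sigma).$$
It gives $\pi(w)\ge\bigl(B(a,v)-\|r(b)1_{H_1}\|_n\bigr)_+-o(1)(1+|a|+v)$. By (A.2), the objective at $b$ is therefore at least
$$\Gamma_{\kappa_1}\bigl(B(a,v)\bigr)-\kappa_1\sqrt\rho\,a-o(1)(1+|a|+v).$$

The main term grows linearly, because $B(a,v)^2\ge e(\alpha_1)(a^2+v^2)$ and $e(\alpha_1)>\rho$. It increases in $v$, and $R$ is strictly convex. So it has a unique minimizer $(a^*,0)$, and $a^*>0$ since $R'(0)\le0$.

To attain this minimum, put $c_1=\min\{1,\kappa_1/(2R(a^*))\}$. Apply Lemma 2 to $d=(1-c_1)(\varepsilon+a^*g^*)1_{H_1}$, and add the resulting vector to $\beta-a^*u^*$. By Lemma 3, the objective there is at most $\Gamma_{\kappa_1}(R(a^*))-\kappa_1\sqrt\rho\,a^*+o(1)$. Hence the refit has $(a,v)\to(a^*,0)$. ∎

**Proof of Theorem 5.** (a) There is nothing to prove if $\tau_*(\rho)=0$, so fix $0\le t_1<\tau_*(\rho)$. For each $t\le t_1$, some $u>t$ violates the inequality in (5.1). By continuity and compactness, $u$ can be taken below a fixed $M$, with a violation of at least a fixed $x>0$.

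Suppose that $\hat\tau=\tau(\hat\beta)\le t_1$, and let $\hat\mu$ be the residual distribution. Apply Theorem 1(a) to $\hat\beta$ and Theorem 1(b) to $r(\hat\beta)$. Minimality and the bound on the residuals give, for all $u\le M$,
$$W(\hat\mu,F_{\hat\tau})-\sqrt\rho\,\hat\tau\le W(\hat\mu,F_u)-\sqrt\rho\,u+o_P(1).$$
By the triangle inequality, $W(F_{\hat\tau},F_u)\ge\sqrt\rho\,(u-\hat\tau)-o_P(1)$. This contradicts the violation by $x$, so $P(\hat\tau\le t_1)\to0$.

(b) Here (2.1) is $V(t)=W(F_{\bar t},F_t)-\sqrt\rho\,t$. For $t>\bar t$, (5.1) gives $V(t)-V(\bar t)\ge(\sqrt{\bar\rho}-\sqrt\rho)(t-\bar t)$. For $t<\bar t$, the difference is at least $\sqrt\rho\,(\bar t-t)$. Theorem 2 applies. ∎

**Proof of Theorem 6.** Since $p>n$ for large $n$, the matrix $X$ has full row rank almost surely.

(a) Take the scores $\Phi^{-1}(i/(n+1))$ and set the $n-m$ central ones to zero. Apply Theorem 1(b) to this vector, with zero errors and $t=1$. We obtain $u$ such that $Xu$ has at most $m$ nonzero entries and
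$$\Delta(\beta-u)\le\sqrt{e_1}-\sqrt\rho+o(1)<0.$$
Now let $y=AX\beta+\varepsilon$, and choose $w$ with $Xw=\varepsilon$. The vector $A(\beta-u)+w$ has residuals $AXu$, so its loss is bounded in $A$. Hence $\|\hat\beta\|_1\le A\|\beta-u\|_1+C$, with $C$ not depending on $A$. For fixed $X$ and $\varepsilon$, this forces $\|\hat\beta-A\beta\|_1\to\infty$ as $A\to\infty$. A sequence $A_n$ that grows fast enough has the required property.

(b) By homogeneity, $L_n$ vanishes on the vectors with at most $m$ nonzero entries. Put $\ell=\theta L_n(r(\hat\beta))/\lambda$ and $\tau=\tau(\hat\beta)$. Compare $\hat\beta$ with the vector in (A.6) for $h=n-m$ and $s=0$. This gives
$$\ell+\Delta(\hat\beta)\le\sqrt{e_1}\,\sigma_t-\sqrt\rho\,t+o(1)\qquad\text{for all }t\le M. \tag{A.8}$$
If $\rho>e_1$, the right side can be made arbitrarily negative. Since $\Delta(\hat\beta)\ge-\sqrt{\rho_n}\,\tau$, it follows that $\tau\to\infty$.

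Let $\rho<e_1$. We may restrict attention to the event $\tau\le M-1$ for a large $M$. Write $\hat W=W(\mu_{r(\hat\beta)},F_\tau)$. Taking $t=\tau$ in (A.8) and using Theorem 1(a) gives
$$\ell+\hat W\le\sqrt{e_1}\,\sigma_\tau+o(1).$$
Fix $x\in(0,1)$ and put $a=\sigma_{\tau+x}/\sigma_\tau$. Apply Theorem 1(b) to the vector $a\,r(\hat\beta)$ with $t=\tau+x$. This multiplies the loss by $a^\gamma$ and the Wasserstein distance by $a$. Optimality of $\hat\beta$ yields
$$\ell+\hat W-\sqrt\rho\,\tau\le a^\gamma\ell+a\hat W-\sqrt\rho\,(\tau+x)+o(1).$$
Consequently,
$$\sqrt\rho\,x\le(a^\gamma-1)\sqrt{e_1}\,\sigma_\tau+o(1)=\gamma\sqrt{e_1}\,x\,\tau/\sigma_\tau+O(x^2)+o(1).$$
Divide by $x$, let $n\to\infty$ and then $x\to0$. We get $\sqrt\rho\le\gamma\sqrt{e_1}\,\tau/\sigma_\tau+o_P(1)$, which is (6.1).

(c) Proceed as in (a), but keep the $m$ largest and the $m$ smallest scores. We obtain $u$ with $\|\beta-u\|_1<\|\beta\|_1$ and $Xu=d^+-d^-$. Here $d^-$ has $m$ nonzero entries and $d^+=\Pi d^-$ for a permutation matrix $\Pi$.

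Let the contaminated response be $AX\beta+\varepsilon+Ad^-$. A vector $b=A\beta+v$ has residuals $r^0+Ad^-$, where $r^0=\varepsilon-Xv$. Let $w$ be the solution of $Xw=r^0-\Pi r^0$ with least Euclidean norm. Then $\tilde b=b-Au+w$ has residuals $\Pi(r^0+Ad^-)$, and
$$\|\tilde b\|_1-\|b\|_1\le-A\,(\|\beta\|_1-\|\beta-u\|_1)+C(1+\|v\|_1),$$
where $C$ depends on $X$ and $\varepsilon$ only. If $b$ is minimal, the left side is nonnegative, so $\|v\|_1$ grows at least linearly in $A$. Choose $A_n$ as in (a).

(d) On the contaminated sample, the objective $s(b)^2+\kappa\Delta(b)$ at $b=\beta$ is at most $\sigma^2+o(1)$. The optimal subset contains at least $n-2m$ original observations. Let $ns^2$ be the sum of the $n-2m$ smallest squared residuals of $\hat\beta_\lambda$ on the clean sample. Then $s^2+\kappa\Delta(\hat\beta_\lambda)\le\sigma^2+o(1)$.

Inequality (A.5), applied to the clean sample with subset size $n-2m$, now gives
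$$\bigl(\sqrt{e_2}-\sqrt\rho-o(1)\bigr)\,\tau(\hat\beta_\lambda)\le\frac{\sigma^2}{\kappa}+s-\frac{s^2}{\kappa}+o(1)\le\frac{\sigma^2}{\kappa}+\frac\kappa4+o(1).$$
The events used depend only on the clean sample, so the bound is uniform over the contamination. ∎

## References

Advani, M. and Ganguli, S. (2016). Statistical mechanics of optimal convex inference in high dimensions. *Phys. Rev. X* **6** 031034.

Alfons, A., Croux, C. and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. *Ann. Appl. Stat.* **7** 226–248.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* **58** 1997–2017.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* **110** 14563–14568.

Cohen Freue, G. V., Kepplinger, D., Salibián-Barrera, M. and Smucler, E. (2019). Robust elastic net estimators for variable selection and identification of proteomic biomarkers. *Ann. Appl. Stat.* **13** 2065–2090.

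Donoho, D. L., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. *IEEE Trans. Inform. Theory* **57** 6920–6941.

Donoho, D. L. and Montanari, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166** 935–969.

Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* **22** 1–53.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50** 265–289.

Koehler, F., Zhou, L., Sutherland, D. J. and Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *Adv. Neural Inf. Process. Syst.* **34**.

Liu, S. X., Adhikari, T. and Pandit, P. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

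Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45** 866–896.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79** 871–880.

Smucler, E. and Yohai, V. J. (2017). Robust and sparse estimators for linear regression models. *Comput. Statist. Data Anal.* **111** 116–130.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* **64** 5592–5628.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. In *Proc. 28th Conference on Learning Theory* 1683–1709.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58** 267–288.

Vilucchio, M. et al. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.

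Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In *Proc. 25th International Conference on Artificial Intelligence and Statistics*.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* **10** 1–13.

Yang, E., Lozano, A. C. and Aravkin, A. (2018). A general family of trimmed estimators for robust high-dimensional data analysis. *Electron. J. Stat.* **12** 3519–3553.

Yohai, V. J. and Zamar, R. H. (1988). High breakdown-point estimates of regression by means of the minimization of an efficient scale. *J. Amer. Statist. Assoc.* **83** 406–413.

Zhou, L., Dai, Z., Koehler, F. and Srebro, N. (2023). Uniform convergence with square-root Lipschitz loss. *Adv. Neural Inf. Process. Syst.* **36**.

Zhou, L., Koehler, F., Sur, P., Sutherland, D. J. and Srebro, N. (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *Adv. Neural Inf. Process. Syst.* **35**.

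Zuo, Y. (2025). Non-asymptotic analysis of the performance of the penalized least trimmed squares in sparse models. arXiv:2501.04946.
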